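# Data fusion under restrictions on outcome means when strata are many and small

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restriction on the outcome mean function can lower the semiparametric efficiency bound, and this is how a biased observational study can sharpen a randomized trial. That bound depends on the restriction only through its tangent space. We determine how much of the gain remains when binary outcomes fall into $n$ strata of size $K$ with unrelated means. For fixed $K$, only the polynomial consequences of the restriction matter. Letting $K$ grow afterwards gives the efficiency bound of its Zariski closure. In particular, equal treatment effects on a link scale yield a gain exactly when the inverse link has an algebraic addition theorem, which holds for the logit but not for the probit or complementary log-log. For log-linear restrictions satisfying a Diophantine condition, we find the exact order of the stratum size at which the lost gain returns. For example, suppose an observational study reveals each stratum's hazard ratio without error. This information is asymptotically worthless when $K$ is of smaller order than $(\log n/\log\log n)^{2/3}$, and it delivers the full gain when $K$ is of larger order.

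## 1 Introduction

Suppose a sample is divided into $n$ strata of $J$ cells each. Cell $j$ holds $k_j\ge1$ subjects with binary outcomes, so a stratum has $K=\sum_jk_j$ subjects and the sample has $N=nK$. In each stratum we observe $O=(w,Y)$, where $w$ is an optional label and
$$Y_j\mid w,m\ \sim\ \mathrm{Bin}(k_j,m_j)\qquad\text{independently over }j.$$
The mean vector $m$ is unknown and varies between strata, subject only to a known restriction $m\in\Gamma_w\subseteq(0,1)^J$. For a known contrast $\theta=\beta^\top m$, the estimand is the stratum average $\tau_n=n^{-1}\sum_i\theta_i$. The baseline estimator ignores the restriction and averages $D=\sum_j\beta_jY_j/k_j$.

This is a stratified version of the models of Li (2024), who characterized the efficiency bound under general restrictions on outcome means. His main application is data fusion. There the cells are indexed by dataset and treatment, and $D$ is the difference in means within the trial. His efficient estimators require consistent estimates of the outcome means. No such estimates exist when the strata are small sites, families or exactly matched sets.

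We therefore ask how much of the gain survives in small strata, and how large the strata must be to recover all of it. The tangent space does not answer either question. The first answer is algebraic, and the second involves Diophantine approximation.

In Section 2 we reduce the local minimax risk to a convex program (Theorem 1) and evaluate it for bounded strata (Theorem 2). Section 3 contains our main result, Theorem 3, which gives the critical stratum size for log-linear restrictions. Section 4 applies these results to the examples below, and Section 5 discusses related work and limitations.

### 1.1 Examples

We write $m_{sz}$ for the mean in dataset $s$ ($s=1$ for the trial) under treatment $z$, and take $\theta=m_{11}-m_{10}$.

**Example 1 (Equal effects on a link scale).** Let $\ell$ be real-analytic on $(0,1)$ with $\ell'>0$, normalized so that $\ell(1/2)=0$. There is no label, and the restriction is
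$$\ell(m_{11})-\ell(m_{10})=\ell(m_{01})-\ell(m_{00}).$$
The logit link gives the outcome-mediated selection model of Guo et al. (2022) and Li (2024, Example 5). The complementary log-log link equates hazard ratios.

**Example 2 (Hazard ratios from a massive observational study).** Take the complementary log-log link, and suppose the observational study reveals $r=\log(1-m_{01})/\log(1-m_{00})$ exactly in each stratum. Then $J=2$, the label is $w=r$, and
$$\log(1-m_{11})=r\log(1-m_{10}).$$

**Example 3 (Attenuated odds ratios).** The observational log odds ratio is a known multiple $r>0$ of the trial log odds ratio. The case $r=1$ is Example 1 with the logit link.

## 2 Efficiency bounds with bounded strata

We take the pairs $(w_i,m_i)$ to be i.i.d. from an unknown law $G$ satisfying the restriction. Unmarked expectations refer to a fixed such law $G^*$, and $\mathbb E_m$ conditions on $(w,m)$. Put $v_j=m_j(1-m_j)$. Whenever $K\to\infty$, we assume $k_j/K\to\rho_j>0$.

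### 2.1 The benchmark

For a subspace $S\subseteq\mathbb R^J$, let
$$\sigma^2(m;S)=\min_{h\perp S}\sum_j(\beta_j-h_j)^2\,\frac{v_j}{\rho_j}.\tag{1}$$
When $\Gamma_w$ is a manifold with tangent space $S_m$ at $m$, define
$$\sigma^2_{\rm eff}=\mathbb E\,\sigma^2(m;S_m),\qquad \sigma_0^2=\mathbb E\,\sigma^2(m;\mathbb R^J).$$
The minimization in (1) is the projection in Theorems 1 and 2 of Li (2024), carried out within one stratum. Thus $\sigma^2_{\rm eff}$ is his bound and $\sigma_0^2$ is the unrestricted bound. Both omit the variance due to sampling the covariate, which is absent here and is unaffected by the restriction.

If $\Gamma_w$ is given by one equation $\Psi=0$, then
$$\sigma_0^2-\sigma_{\rm eff}^2=\mathbb E\,\frac{(\sum_j\beta_j\,\partial_j\Psi\,v_j/\rho_j)^2}{\sum_j(\partial_j\Psi)^2v_j/\rho_j}.$$
This is positive in all three examples, because $\partial_{11}\Psi$ and $\partial_{10}\Psi$ have opposite signs.

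### 2.2 The local minimax risk

Define
$$\mathcal R(\epsilon)=\inf_{\hat\tau}\ \sup_{G:\,|dG/dG^*-1|\le\epsilon}N\,\mathbb E_G(\hat\tau-\tau_n)^2,$$
where the infimum is over all estimators. We say that *the limiting risk is* $\sigma^2$ if
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}|\mathcal R(\epsilon)-\sigma^2|=0.$$

For a square integrable statistic $T=T(O)$ of one stratum, let $b_T=\mathbb E_mT-\theta$ be its bias. Set
$$\|b\|_\circ=\sup\{\mathbb E[gb]:g=g(w,m),\ |g|\le1,\ \mathbb Eg=0\},$$
$$V_k(\lambda)=K\min_T\big\{\mathbb E(T-\theta)^2+\lambda\|b_T\|_\circ^2\big\}.\tag{2}$$

**Theorem 1.** *For all $n$, $k$ and $0<\epsilon<1/2$,*
$$(1-2\epsilon)\,V_k(n\epsilon^2/\pi^2)\ \le\ \mathcal R(\epsilon)\ \le\ (1+\epsilon)\,V_k(n\epsilon^2).$$

*Proof.* See Appendix A.2.

It is therefore enough to study averages of one statistic per stratum. Such a statistic can afford a bias only of order $n^{-1/2}$, however small the stratum is.

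### 2.3 Polynomial consequences of a restriction

Each polynomial $P(m)$ of degree at most $k_j$ in $m_j$ has a unique unbiased estimator $U_P(Y)$, and every function of $Y$ arises in this way (Lemma 1). Suppose there is no label. Let $I$ be the ideal of real polynomials vanishing on $\Gamma$, and let $I_k$ consist of its members with the stated degrees. The tangent space of the Zariski closure of $\Gamma$ is
$$S_m^{Z}=\{u:\nabla P(m)^\top u=0\text{ for all }P\in I\}.$$

**Theorem 2.** *Let $\Gamma\subseteq(0,1)^J$ be any Borel set. Suppose every polynomial that vanishes $G^*$-almost everywhere belongs to $I$.*

1. *For fixed $k$, the limiting risk is $V_k=K\min_{P\in I_k}\mathbb E(D-U_P-\theta)^2$.*
2. *As $K\to\infty$, $V_k\to\mathbb E\,\sigma^2(m;S_m^Z)$.*

*Proof.* See Appendix A.3.

The optimal correction in part 1 is the regression of $D$ on the finite-dimensional space of control variates $\{U_P:P\in I_k\}$.

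Part 2 shows that the limits in $n$ and $K$ need not commute. If $\Gamma$ is defined by polynomials with independent gradients, then $S_m^Z=S_m$ and Li's bound is recovered. If $I=\{0\}$, then $V_k$ equals the baseline risk $V_k^0=K\,\mathbb E(D-\theta)^2$ for every $k$, even when $\Gamma$ is a curve.

## 3 The critical stratum size

We now let $K\to\infty$ together with $n$.

**Assumption 1.** Each $\Gamma_w$ is the zero set of a real-analytic map $\Psi_w$ on $(0,1)^J$, measurable in $w$, whose components have independent gradients on $\Gamma_w$. Under $G^*$, $m\in[\eta,1-\eta]^J$ for some $\eta>0$. The law of $m$ given $w$ has a continuous density with respect to surface measure on $\Gamma_w$.

Ordinary polynomial approximation gives a sufficient stratum size.

**Proposition 1.** *Under Assumption 1, the limiting risk is $\sigma^2_{\rm eff}$ whenever $K/\log n\to\infty$.*

*Proof.* See Appendix A.4.

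This condition is not necessary. Let $\xi=\xi(m)$ have coordinates $\log m_j$, $\log(1-m_j)$ or $\operatorname{logit}m_j$. We call a restriction *log-linear* if
$$\Gamma_w=\{m:Q\,\xi(m)\in L_w\},$$
where $Q$ is an integer matrix with $Q\mathbb Z^J=\mathbb Z^q$, and $L_w\subset\mathbb R^q$ is a subspace of fixed dimension $0<d<q$. Put
$$\gamma=(q-d)/d.$$
Write $a_\parallel$ and $a_\perp$ for the components of a vector in $L$ and $L^\perp$, and let
$$\delta_s(L)=\min_{a\in\mathbb Z^q\setminus\{0\}}\max\{s^{-\gamma}\|a_\parallel\|,\ s\|a_\perp\|\}.$$
This is the length of the shortest vector in a lattice of covolume one.

**Assumption 2.** $\lim_{\delta\downarrow0}\ \sup_{s\ge1}\Pr\{\delta_s(L_w)<\delta\}=0$.

The assumption says that $L_w$ is rarely very close to a rational direction. We verify it for Examples 2 and 3 in Section 4.

**Theorem 3.** *Consider a log-linear restriction satisfying Assumptions 1 and 2, and let $n,K\to\infty$.*

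1. *If $K^{1+\gamma/2}\log K=o(\log n)$, the limiting risk is $\sigma_0^2$.*
2. *If $\log n=o(K^{1+\gamma/2}\log K)$, the limiting risk is $\sigma_{\rm eff}^2$.*

*The critical stratum size is thus of order $(\log n/\log\log n)^{2/(2+\gamma)}$.*

*Proof.* See Appendices A.5 and A.7.

The exponent has a geometric source. A nearly unbiased control variate has a polynomial mean that is tiny on $\Gamma_w$. That polynomial remains tiny on the complexification of $\Gamma_w$, up to a distance $R$ of order $\log n/(K\log K)$ in the $\xi$ coordinates. Since the exponential is periodic, this complex manifold returns near the real one in sheets spaced $R^{-1/\gamma}$ apart. Once the spacing falls below the noise level $K^{-1/2}$, bounded variance forces the gradient of the polynomial to vanish asymptotically. The control variate is then of no use.

The converse requires polynomials that almost vanish on all these sheets and still have the correct gradient. The next result supplies them. Their degree is $O(s^2)$, for which the approximation behind Proposition 1 guarantees only an error $e^{-cs^2}$.

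**Proposition 2.** *Fix $q,d$ and $\delta,B>0$. There are $c,C>0$ such that the following holds for all large $s$. If $\delta_s(L)\ge\delta$ and $e\in L^\perp$ is a unit vector, there is a sum with real coefficients*
$$F(\zeta)=\sum_{\alpha\in\mathbb Z^q,\ \|\alpha\|\le Cs^2}F_\alpha \exp(\alpha^\top\zeta)$$
*satisfying, uniformly on the complex ball $\|\zeta\|\le B$:*

- *(a) $|F(\zeta)|\le\exp(-cs^{2+\gamma}\log s)$ when $\zeta_\perp=0$;*
- *(b) $\nabla F(\zeta)=e+o(1)$ as $s\to\infty$ when $\zeta_\perp=0$;*
- *(c) $|F(\zeta)|\le Cs^{-1}\exp(Cs\|\zeta_\perp\|)$.*

*Proof.* See Appendix A.6.

## 4 Some specific restrictions

### 4.1 Equal effects on a link scale

The inverse link $f=\ell^{-1}$ has an *algebraic addition theorem* if $H(f(a+b),f(a),f(b))=0$ near $a=b=0$ for some nonzero polynomial $H$. By a theorem of Weierstrass, this holds exactly when $f(a)$ is an algebraic function of $a$, of $e^{ca}$ for some complex $c$, or of an elliptic function $\wp(a)$ (Phragmén, 1885; Villarino, 2012). We use that theorem only to interpret the next result.

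**Theorem 4.** *Consider Example 1 under Assumption 1.*

1. *If $f$ has an algebraic addition theorem, then $V_k<V_k^0$ once $\min_jk_j$ exceeds a constant depending only on $\ell$. The limiting risk is $\sigma^2_{\rm eff}$ whenever $K\to\infty$, however slowly.*
2. *Otherwise $V_k=V_k^0$ for every $k$. This case includes the probit and complementary log-log links.*
3. *If the trial consists of matched pairs, so that $k_{11}=k_{10}=1$, then $V_k<V_k^0$ if and only if $1/\ell'$ is a polynomial of degree at most two.*

*Proof.* See Appendix A.8.

The identity, log and logit links therefore give a gain with matched pairs. The arcsine and Cauchy links give a gain with larger bounded strata. A power link $u^p$, $p>0$, gives a gain with bounded strata if and only if $p$ is rational.

**Example 1 (Continued).** Take the logit link and one subject per cell, ordered as $11,10,01,00$. The control variate
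$$U=1\{Y=(1,0,0,1)\}-1\{Y=(0,1,1,0)\}$$
has mean zero on $\Gamma$ and satisfies $DU=U^2$. Using $D-U$ reduces the variance in a stratum by $2m_{11}(1-m_{10})(1-m_{01})m_{00}$. When all means equal $1/2$, this is a reduction of 25%, against 50% in large strata.

### 4.2 Hazard ratios and attenuated odds ratios

**Corollary 1.** *In Example 2 or 3, let Assumption 1 hold and $n,K\to\infty$. Suppose $r$ either has a density across strata or is a fixed badly approximable number, such as $\sqrt2$. Put*
$$K_n^*=(\log n/\log\log n)^{2/3}.$$
*The limiting risk is $\sigma_0^2$ if $K/K_n^*\to0$, and it is $\sigma^2_{\rm eff}<\sigma_0^2$ if $K/K_n^*\to\infty$.*

*Proof.* Both restrictions are log-linear with $q=2$ and $L=\operatorname{span}(1,r)$, so $\gamma=1$. In Example 3, $Q\xi$ is the pair of log odds ratios.

To check Assumption 2, we may restrict $r$ to a bounded interval. For small $\delta$, the event $\delta_s(L)<\delta$ gives integers $a_1,a_2$ with
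$$1\le|a_1|\le2\delta s,\qquad |a_2-ra_1|\le C\delta/s.$$
The set of such $r$ has Lebesgue measure $O(\delta^2)$ uniformly in $s$, which handles the case of a density. The same inequalities give $|a_1||a_2-ra_1|\le2C\delta^2$. For badly approximable $r$ this is impossible when $\delta$ is small. Now apply Theorem 3. ∎

## 5 Discussion

The closest work on data fusion is Li (2024) and the theory of Xu, Shojaie and Witten (2026) for shared, possibly nonlinear, conditional functionals. Both derive tangent-space bounds and attain them using consistent nuisance estimates. Zeng et al. (2024) study minimax rates for treatment effects with many discrete covariate levels. To our knowledge, the Zariski limit in Theorem 2, the threshold in Theorem 3 and the classification in Theorem 4 are new.

Several ingredients come from earlier work. Unbiased estimators of zero are the basis of functional differencing (Bonhomme, 2012), and part 1 of Theorem 2 is an instance of that principle. Dhaene and Weidner (2023) study approximate versions of it. Chamberlain (2010) and Davezies, D'Haultfœuille and Mugnier (2023) show that the link determines whether a common slope is estimable at the parametric rate in a binary panel. Our model has no common slope, and the parametric rate is always available, so the question concerns the constant. Theorem 1 follows the duality approach of Polyanskiy and Wu (2019), with the van Trees inequality (Gill and Levit, 1995) used to retain the leading constant.

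Coman and Poletsky (2010) show that, for almost every $r$, the extremal smallness of a normalized degree-$K$ polynomial on the curve $(e^z,e^{rz})$, $|z|\le1$, is $\exp(-\Theta(K^2\log K))$. This might suggest the exponent $1/2$ in Corollary 1. The exponent is $2/3$ because the variance of the unbiased estimator must also be controlled. The lattice geometry in our construction is that of cut-and-project sets (Matei and Meyer, 2010).

Our results concern binary outcomes, fixed cell sizes and restrictions acting within strata. They do not cover unknown parameters shared across strata, as in Li's linear confounding model. We have not found the risk at the critical size itself. Nor have we found the critical size for the probit and complementary log-log links in Example 1, where Theorem 4 and Proposition 1 leave a gap. Finally, the thresholds are logarithmic and we have not tracked constants, so they do not give sample size recommendations.

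## Appendix A: Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Preliminaries

**Lemma 1.** *The map $U\mapsto P(m)=\mathbb E_mU$ is a bijection from functions of $Y$ to polynomials of degree at most $k_j$ in $m_j$. With $P_\alpha=\partial^\alpha P(m)/\alpha!$ and $z\in\mathbb C^J$,*
$$\mathbb E_mU_P^2=\sum_{\alpha}P_\alpha^2\,\frac{v^\alpha}{\binom k\alpha},\qquad |P(m+z)|^2\le\mathbb E_mU_P^2\prod_j\Big(1+\frac{|z_j|^2}{v_j}\Big)^{k_j}.\tag{3}$$
*Consequently,*
$$\mathbb E_m(D-U_P-\theta)^2=P(m)^2+\sum_j(\beta_j-\partial_jP)^2\frac{v_j}{k_j}+\sum_{|\alpha|\ge2}P_\alpha^2\,\frac{v^\alpha}{\binom k\alpha}.\tag{4}$$

*Proof.* This is the classical Krawtchouk expansion. In terms of the individual outcomes $B_{ji}$, the likelihood ratio of $m+z$ to $m$ is
$$\prod_{j,i}\{1+z_j(B_{ji}-m_j)/v_j\}=\sum_{0\le\alpha\le k}z^\alpha e_\alpha(Y).$$
By independence, the $e_\alpha$ are orthogonal with $\mathbb E_me_\alpha^2=\binom k\alpha v^{-\alpha}$. Counting shows that they form a basis. Since $P_\alpha=\mathbb E_m[Ue_\alpha]$, the claims follow from Parseval's identity and Cauchy–Schwarz. ∎

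**Lemma 2.** *Under Assumption 1, $\liminf_{K\to\infty}V_k(0)\ge\sigma^2_{\rm eff}$.*

*Proof.* By Fatou's lemma we may fix $w$. Let $h$ be the minimizer in (1) for $S=S_m$, and put $X_j=(\beta_j-h_j)v_j/\rho_j$. The first-order condition shows that $X$ is a smooth tangent field with
$$\beta^\top X=\sum_j\rho_jX_j^2/v_j=\sigma^2(m;S_m).$$
Let $\phi$ be smooth and compactly supported on $\Gamma_w$, with $\phi^2$ below the density of $m$. Write $p_m(y)$ for the binomial likelihood. For every $T$, integration by parts gives
$$\sum_y\int(T(y)-\theta)\operatorname{div}\{p_m(y)\phi^2X\}=\int\phi^2\beta^\top X.$$
By Cauchy–Schwarz,
$$\mathbb E[(T-\theta)^2\mid w]\ge\frac{(\int\phi^2\beta^\top X)^2}{\int\phi^2\sum_jk_jX_j^2/v_j+\int(2X^\top\nabla\phi+\phi\operatorname{div}X)^2}.$$
Multiply by $K$, let $K\to\infty$, and then let $\phi^2$ approach the density in $L^1$. ∎

For upper bounds we use
$$\Upsilon_n(w)=K\min_T\mathbb E[(T-\theta)^2+n\,b_T^2\mid w].$$
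The minimizer solves a finite linear system, so it is measurable in $w$. Taking $T=D$ shows that $\Upsilon_n$ is uniformly bounded. Since $\|b\|_\circ^2\le\mathbb Eb^2$,
$$V_k(\lambda)\le\mathbb E\,\Upsilon_n(w)\qquad\text{for }\lambda\le n.\tag{5}$$

**Lemma 3.** *Let Assumption 1 hold, fix $w$, and let $s\to\infty$ with $s^2=o(K)$. Suppose that for each component $\Psi_l$ of $\Psi_w$ there are polynomials $P_l$ of degree $O(s^2)$ such that, uniformly over $m\in\Gamma_w\cap[\eta,1-\eta]^J$ and complex $\|z\|\le c$,*
$$nK\,P_l(m)^2\to0,\qquad\nabla P_l(m)\to\nabla\Psi_l(m),\qquad|P_l(m+z)|\le Cs^{-1}e^{Cs\|z\|}.$$
*Then $\limsup\Upsilon_n(w)\le\mathbb E[\sigma^2(m;S_m)\mid w]$.*

*Proof.* The minimizer in (1) has the form $\sum_lt_l(m)\nabla\Psi_l(m)$ with continuous $t_l$. Approximate the $t_l$ uniformly by fixed polynomials $p_l$. Take $P=\sum_lp_lP_l$ and $T=D-U_P$.

The bias contributes $o(1)$ to $\Upsilon_n$. After multiplication by $K$, the middle term of (4) has a limit arbitrarily close to $\sigma^2(m;S_m)$.

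For the last term, apply Cauchy's estimate with radii $\sqrt{\alpha_j}/(C's)$. These are admissible for a large fixed $C'$, because $|\alpha|=O(s^2)$. Using $\binom{k_j}{\alpha_j}\ge(k_j/\alpha_j)^{\alpha_j}$, we obtain
$$P_\alpha^2\,v^\alpha\Big/\binom k\alpha\le Cs^{-2}(Cs^2/K)^{|\alpha|}.$$
The sum over $|\alpha|\ge2$ is $O(s^2/K^2)=o(1/K)$. ∎

### A.2 Proof of Theorem 1

The objective in (2) is continuous and strongly convex on $L^2(O)$, so it has a minimizer $T$. Write $b=b_T$. The subgradient condition gives a function $g(w,m)$ with
$$\mathbb Eg=0,\qquad\|g\|_\infty\le\lambda\|b\|_\circ,\qquad\mathbb E[gb]=-\lambda\|b\|_\circ^2,$$
such that $\mathbb E[(T-\theta)U]=\mathbb E[gU]$ for all $U\in L^2(O)$.

Taking $U=1$ shows that $\mathbb Eb=0$. Testing $b$ against half its centered sign then gives
$$\mathbb E|b|\le2\|b\|_\circ.\tag{6}$$

*Upper bound.* Take $\lambda=n\epsilon^2$ and average $T$ over the strata. For admissible $G$, the mean squared error multiplied by $n$ is
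$$\operatorname{Var}_G(T-\theta)+n(\mathbb E_Gb)^2\le(1+\epsilon)\mathbb E(T-\theta)^2+n\epsilon^2\|b\|_\circ^2.$$

*Lower bound.* Take $\lambda=n\epsilon^2/\pi^2$. Put $\mu=\mathbb E[\theta\mid O]$ and $S=\mathbb E[g\mid O]=T-\mu$, and define
$$A_1=\mathbb ES^2,\qquad A_2=\mathbb E(\theta-\mu)^2,\qquad A_3=\lambda\|b\|_\circ^2.$$
Their sum is $V_k(\lambda)/K$. If $g=0$, then $A_1=A_3=0$ and the Bayes risk under $G^*$ gives the claim.

Otherwise, let $dG_t=(1+tg)\,dG^*$ for $|t|\le t_0=\epsilon/\|g\|_\infty$. Give $t$ the prior density $t_0^{-1}\cos^2(\pi t/2t_0)$, whose Fisher information is $\pi^2/t_0^2\le nA_3$. Under $G_t$, the observation $O$ has density $1+tS$ relative to its law under $G^*$.

Let $\mu_t=\mathbb E_{G_t}[\theta\mid O]$, and let $\bar\mu_t$ be its average over the strata. Then
$$|\mu_t-\mu|=\frac{|\mathbb E[(\theta-\mu)tg\mid O]|}{1+tS}\le\frac{\epsilon}{1-\epsilon}\operatorname{Var}(\theta\mid O)^{1/2}.$$
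Also $\mathbb E[\theta g]=\mathbb E[TS]+A_3$. Differentiating $\mathbb E[\mu_t(1+tS)]=\mathbb E[\theta(1+tg)]$ therefore gives
$$\mathbb E_{G_t}\partial_t\mu_t=A_1+A_3-\mathbb E[(\mu_t-\mu)S]\ge A_1+A_3-\frac{\epsilon}{1-\epsilon}\sqrt{A_1A_2}.$$

Let $\bar{\mathbb E}$ include the prior on $t$, and let $Z$ be the $t$-derivative of the log joint density of $t$ and the data. Then $\bar{\mathbb E}Z^2\le n(A_1+A_3)/(1-\epsilon)$. Integration by parts in $t$ gives $\bar{\mathbb E}[(\hat\tau-\bar\mu_t)Z]=\bar{\mathbb E}\,\partial_t\mu_t$. Hence
$$\begin{aligned}n\bar{\mathbb E}(\hat\tau-\bar\mu_t)^2&\ge2(1-\epsilon)\bar{\mathbb E}\,\partial_t\mu_t-(1-\epsilon)^2\bar{\mathbb E}Z^2/n\\&\ge(1-\epsilon)(A_1+A_3)-2\epsilon\sqrt{A_1A_2}.\end{aligned}$$

Given $t$ and the data, the $\theta_i$ are independent with means $\mu_t(O_i)$. Thus
$$n\bar{\mathbb E}(\hat\tau-\tau_n)^2=n\bar{\mathbb E}(\hat\tau-\bar\mu_t)^2+\bar{\mathbb E}(\theta-\mu_t)^2.$$
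The last term is at least $(1-\epsilon)A_2$. Since $2\sqrt{A_1A_2}\le A_1+A_2$, the total is at least $(1-2\epsilon)(A_1+A_2+A_3)$. ∎

### A.3 Proof of Theorem 2

*Part 1.* Clearly $V_k(\lambda)\le V_k$. Every value of $Y$ has positive probability, so the minimizers in (2) remain bounded as $\lambda\to\infty$. By (6), any limit point has zero bias $G^*$-almost everywhere. It is therefore $D-U_P$ for some $P\in I_k$. Hence $V_k(\lambda)\to V_k$, and Theorem 1 applies.

*Part 2.* If $P\in I$, then $\nabla P(m)\perp S_m^Z$. The middle term of (4) gives the lower bound.

For the upper bound, let $F_1,\dots,F_p$ generate $I$. At each $m\in\Gamma$, their gradients span $(S_m^Z)^\perp$. The minimizer in (1) is thus $\sum_lt_l(m)\nabla F_l(m)$ for measurable $t_l$. Set all the $t_l$ to zero wherever one of them exceeds a large constant in absolute value. By dominated convergence, this changes the expected objective arbitrarily little.

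Now approximate the $t_l$ in $L^2(G^*)$ by polynomials $p_l$. The fixed polynomial $P=\sum_lp_lF_l$ lies in $I$ and has gradient $\sum_lp_l\nabla F_l$ on $\Gamma$. The last term of (4) is $O(K^{-2})$, which completes the proof. ∎

### A.4 Proof of Proposition 1

Choose $s$ with $\log(nK)=o(s^2)$ and $s^2=o(K)$, and fix $w$. Truncating the Chebyshev expansion of $\Psi_l$ gives a polynomial $P_l$ of degree $O(s^2)$ with error at most $e^{-cs^2}$ on a fixed complex neighborhood of $[\eta,1-\eta]^J$. For $m\in\Gamma_w$ in this box,
$$|P_l(m+z)|\le e^{-cs^2}+C\|z\|\le Cs^{-1}e^{s\|z\|}.$$
Thus Lemma 3 applies. The upper bound follows from (5), the reverse Fatou lemma and Theorem 1. The lower bound follows from Lemma 2 and Theorem 1. ∎

### A.5 Proof of Theorem 3, part 1

The choice $T=D$ gives the upper bound. For the lower bound, fix $\epsilon$ and let $T=D-U_P$ minimize (2) at $\lambda=n\epsilon^2/\pi^2$. Here $P$ may depend on $w$. Comparison with $T=D$, together with (6), gives
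$$K\,\mathbb EU_P^2=O(1),\qquad\mathbb E|P(m)|=O(n^{-1/2}).$$
By (4) and Fatou's lemma, it suffices to prove that $\nabla P(m)\to0$ in probability.

Choose $s\le K$ with $s/\sqrt K\to\infty$ and $Ks^\gamma\log K=o(\log n)$. Markov's inequality and Assumption 2 reduce the problem to the following deterministic statement.

*Claim.* Fix $w$, $m\in\Gamma_w$ and $\delta,C_0>0$. Along any subsequence on which $\delta_s(L_w)\ge\delta$, any polynomials with $K\,\mathbb E_mU_P^2\le C_0$ and $\mathbb E[\,|P|\mid w]\le n^{-1/4}$ satisfy $\nabla P(m)\to0$.

**Step 1: propagation of smallness.** Write $m(\xi)$ for the inverse of $\xi(m)$. Let $h(\xi)$ be $P(m(\xi))$ multiplied by $(1+e^{\xi_j})^{k_j}$ for each logit coordinate. By (3), the coefficients of $P$ are at most $e^{CK}$ in absolute value. Hence $h$ is entire, periodic under $2\pi i\mathbb Z^J$, and bounded by $e^{CK(1+\|\xi\|)}$.

The conditional density of $\xi$ is bounded below on some cube in $\tilde L=Q^{-1}L_w$. On that cube, $h$ has $L^1$ norm at most $e^{CK}n^{-1/4}$ and Lipschitz constant at most $e^{CK}$. Its supremum there is therefore at most $e^{CK}n^{-c}$.

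In affine coordinates making this cube a product of intervals $[-1,1]$, let $\mathcal M(R)$ be the maximum of $|h|$ on the product of Bernstein ellipses of parameter $R$. Hadamard's three circles theorem, after substituting $(u+u^{-1})/2$ for each coordinate, shows that $\log\mathcal M(R)$ is convex in $\log R$. Interpolating between $1$ and $eR$ gives
$$\log\mathcal M(R)\le-\frac{c\log n}{1+\log R}+CKR.$$
Take $R$ to be a large multiple of $s^\gamma$. Then, for every fixed $C_1$,
$$\sqrt K\,\sup\{|h(\xi(m)+iy)|:y\in\tilde L,\ \|y\|\le C_1s^\gamma\}\to0.\tag{7}$$

**Step 2: density of the sheets.** The lattice $\{(s^{-\gamma}a_\parallel,sa_\perp):a\in\mathbb Z^q\}$ has covolume one and shortest vector at least $\delta$. By Minkowski's second theorem, its covering radius is bounded. For any $t\in\mathbb R^J$ with $\|t\|\le1$, we can therefore find $a\in\mathbb Z^q$ with
$$\|a_\parallel\|\le Cs^\gamma,\qquad\|(Qt)_\perp-2\pi a_\perp\|\le C/s.$$
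Let $Q^+$ be an integer right inverse of $Q$. Set
$$t'=t-Q^+\{(Qt)_\perp-2\pi a_\perp\},\qquad y=t'-2\pi Q^+a.$$
Then $Qy=(Qt)_\parallel-2\pi a_\parallel$, so $y\in\tilde L$. Moreover, $\|y\|\le Cs^\gamma$, $y\equiv t'$ modulo $2\pi\mathbb Z^J$, and $\|t'-t\|=o(K^{-1/2})$.

**Step 3: a normal family.** By (3), the holomorphic functions
$$f_n(z)=\sqrt K\,P\big(m(\xi(m)+z/\sqrt K)\big)$$
are uniformly bounded on the complex unit ball. Fix a real $u$ with $\|u\|<1$, and apply Step 2 to $t=u/\sqrt K$. By (7) and periodicity, there are real $u_n\to u$ with $f_n(iu_n)\to0$. Here we used that the factors $1+e^{\xi_j}$ have modulus at least one at these points.

Every locally uniform limit of the $f_n$ thus vanishes on an open subset of $i\mathbb R^J$, and hence identically. By Montel's theorem, $\nabla f_n(0)\to0$. The chain rule proves the claim. ∎

### A.6 Proof of Proposition 2

We construct a $\mathbb Z^q$-periodic trigonometric polynomial $f$ with frequencies $O(s^2)$ and properties (a)–(c). We then take $F(\zeta)=2\pi if(\zeta/2\pi i)$. Averaging this with $\overline{F(\bar\zeta)}$ makes the coefficients real and preserves the properties.

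Write $z=(x,\nu)$ in orthonormal coordinates on $L\oplus L^\perp$, and let $|x|$ be the maximum norm. Put $A=\delta s^\gamma/(5\sqrt d)$. Call $a\in\mathbb Z^q$ *near* if $|a_\parallel|\le2A$, and *far* otherwise.

Since $\delta_s(L)\ge\delta$, the points $sa_\perp$ for near $a$ are $\delta$-separated. Separation of the rescaled lattice also gives, for all $(x,\nu)$,
$$\sum_{a\in\mathbb Z^q}(1+|x+a_\parallel|/A)^{-q-1}(1+s\|\nu+a_\perp\|)^{-q-1}\le C.\tag{8}$$
We say that a function has *bandwidth* $t$ if its Fourier transform is supported in the ball of radius $t$.

**Step 1: the normal factor.** Let $\chi$ be the Fourier transform of a smooth probability density on the unit ball of $L^\perp$. Then $\chi(0)=1$ and
$$|\chi(\nu)|\le Ce^{\|\operatorname{Im}\nu\|}(1+\|\nu\|)^{-q-1}.$$
For a large fixed $C_1$, the matrix $\chi(C_1s(a_\perp-a'_\perp))$, indexed by near $a,a'$, differs from the identity by an operator of norm at most $1/2$ on $\ell^1$. Hence there are coefficients with $\sum|t_a|\le2$ such that
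$$\psi_0(\nu)=\chi(s\nu)\sum_{a\text{ near}}t_a\,\chi(C_1s(\nu-a_\perp))$$
equals one at $0$ and vanishes at $a_\perp$ for all other near $a$.

Put $\psi(\nu)=(e^\top\nu)\psi_0(\nu)^2$. Both functions have bandwidth $O(s)$, and
$$|\psi_0(\nu)|+s|\psi(\nu)|\le Ce^{Cs\|\operatorname{Im}\nu\|}(1+s\|\nu\|)^{-q-1}.\tag{9}$$
For near $a$, we have $\psi(a_\perp)=0$ and $\nabla\psi(a_\perp)=e\,1\{a=0\}$.

**Step 2: the tangential factor.** Let $M_0$ be the least even integer exceeding $s^2A$. In one variable, convolve $1_{[-A,A]}$ with the probability density proportional to $\operatorname{sinc}(x/A)^{M_0}$, where $\operatorname{sinc}u=\sin u/u$. Its normalizing integral is at least $cA/\sqrt{M_0}$. Let $\phi_0$ be the product of these convolutions over the $d$ coordinates. It has bandwidth $O(s^2)$.

The bound $|\operatorname{sinc}u|\le e^{(\operatorname{Im}u)^2}$ gives
$$|\phi_0(x)|\le CM_0^{d/2}\exp(dM_0|\operatorname{Im}x|^2/A^2).\tag{10}$$
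Also $|\operatorname{sinc}u|\le(1+|u|)^{-c}$ when $|\operatorname{Re}u|\ge1/2$ and $|\operatorname{Im}u|\le c$, and the density integrates to one on every horizontal line. It follows that for some $c_1>0$, every sufficiently small $c_2\le1/2$, and $|\operatorname{Im}x|\le c_2A$,
$$|\phi_0(x)-1|\le e^{-c_1M_0}\qquad\text{if }|\operatorname{Re}x|\le A/2,\tag{11}$$
$$|\phi_0(x)|\le(1+|x|/A)^{-c_1M_0}\qquad\text{if }|\operatorname{Re}x|\ge3A/2.\tag{12}$$
For (12), use the decay in a coordinate of largest absolute real part and the one-variable form of (10) in the others.

Between these two ranges, $\phi_0$ can be large off the real axis. We suppress this with a second factor. Fix an integer $l\ge3/\gamma$, and let $g(x)=\exp\{-(x/\sqrt A)^{2l}\}$. On $|\operatorname{Im}x|\le\sqrt A$,
$$|g(x)|\le C\exp\{-\tfrac12(\operatorname{Re}x/\sqrt A)^{2l}\}.$$
Shifting the contour gives $|\hat g(t)|\le C\sqrt A\,e^{-\sqrt A|t|}$. Discarding frequencies $|t|>s^2$ therefore changes $g$ by at most $e^{-2s^2}$ on $|\operatorname{Im}x|\le2B$.

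Let $\phi_1$ be the coordinatewise product of the truncated functions. On $|\operatorname{Im}x|\le2B$ it is bounded, tends to one locally uniformly, and has modulus at most $e^{-s^2}$ when $|\operatorname{Re}x|\ge A/2$. Everywhere, $|\phi_1(x)|\le Ce^{ds^2|\operatorname{Im}x|}$.

Set $\phi=\phi_0\phi_1$, which has bandwidth $O(s^2)$. After decreasing $c_2$ and $c_1$, (12) holds for $\phi$ as well. On $|\operatorname{Im}x|\le2B$, the right side of (10) is $e^{o(s^2)}$. Combining the three ranges of $|\operatorname{Re}x|$ gives
$$|\phi(x)|\le C(1+|x|/A)^{-q-1}\qquad\text{for }|\operatorname{Im}x|\le2B.\tag{13}$$
Moreover, $\phi\to1$ uniformly on $|x|\le2B$.

**Step 3: periodization.** Define
$$f_1(x,\nu)=\sum_{a\in\mathbb Z^q}\phi(x+a_\parallel)\,\psi(\nu+a_\perp).$$
By Poisson summation, this is a trigonometric polynomial with frequencies $O(s^2)$. It satisfies (c) by (8), (9) and (13).

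Let $\Omega$ be the complex polydisc $|x|\le c_2A$. By (8), (9) and (12), the far terms sum in absolute value to at most $e^{-c_1M_0/2}$, both on $\Omega\times\{0\}$ and on $\|z\|\le2B$. At $\nu=0$, all near terms vanish, and only $a=0$ contributes a gradient. Hence
$$\sup_{x\in\Omega}|f_1(x,0)|\le e^{-c_1M_0/2}.$$
Cauchy's estimate for the far terms gives $\nabla f_1(x,0)=\phi(x)e+o(1)$ on $\|x\|\le B$. Thus $f_1$ satisfies (b).

**Step 4: the logarithmic factor.** Let $M=\lfloor c_3M_0\rfloor$ for a small $c_3>0$. For a polynomial $p(x)$ of total degree less than $M$, define
$$\mathcal Ep(x,\nu)=\sum_{a\in\mathbb Z^q}(p\phi_0)(x+a_\parallel)\,\psi_0(\nu+a_\perp).$$
Multiplication by $p$ does not enlarge the bandwidth, so this again has frequencies $O(s^2)$.

Write $\|\cdot\|_\Omega$ for the supremum over $\Omega$ at $\nu=0$. The maximum principle gives
$$|p(x)|\le\|p\|_\Omega\max\{1,|x|/(c_2A)\}^M.$$
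For small $c_3$, the decay in (12) dominates this growth. At $\nu=0$, the only nonzero near term is $p\phi_0$. Using (11), we obtain
$$\|\mathcal Ep-p\|_\Omega\le e^{-c_1M_0/2}\|p\|_\Omega.$$

Let $\Pi$ denote restriction to $\nu=0$ followed by Taylor truncation at $x=0$ to degree less than $M$. Its norm is at most $M$, since extracting one homogeneous part has norm at most one. Thus $\Pi\mathcal E$ is invertible on these polynomials, with inverse of norm at most two. Choose $p$ with $\Pi\mathcal Ep=\Pi f_1$. Then $\|p\|_\Omega\le2Me^{-c_1M_0/2}$.

Put $f=f_1-\mathcal Ep$. On $\Omega\times\{0\}$ it is bounded by one and vanishes to order $M$ at the origin. Schwarz's lemma gives $|f(x,0)|\le(B/c_2A)^M$ for $\|x\|\le B$. Since $M\asymp s^{2+\gamma}$ and $\log A\asymp\log s$, this is (a).

Finally, on $\|z\|\le2B$, the bounds (8)–(10) and (12) give
$$|\mathcal Ep|\le\|p\|_\Omega\,(3/c_2)^Me^{O(s^2)}\le e^{-c_1M_0/4}$$
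for small enough $c_3$, because $s^2=o(M_0)$. Subtracting $\mathcal Ep$ therefore preserves (b) and (c). ∎

### A.7 Proof of Theorem 3, part 2

Choose $s\ge K^{1/4}$ with $s^2=o(K)$ and $\log n=o(s^{2+\gamma}\log s)$. Fix $w$ and $\delta$, and consider those $n$ for which $\delta_s(L_w)\ge\delta$.

For an orthonormal basis $e_l$ of $L_w^\perp$, take $\Psi_l(m)=e_l^\top Q\xi(m)$ as the defining equations. Let $F_l$ be given by Proposition 2, with $B$ large enough to cover the image under $Q\xi$ of a complex neighborhood of $[\eta,1-\eta]^J$. Then $F_l(Q\xi(m))$ is a Laurent polynomial in the $m_j$ and $1-m_j$. Its exponents are bounded in absolute value by an integer $H\asymp s^2$.

To clear the denominators, put $H'=C_2H$ for a large integer $C_2$, and define
$$\omega(u)=\sum_{i=H}^{H'-H}\binom{H'}iu^i(1-u)^{H'-i}.$$
This polynomial is divisible by $u^H(1-u)^H$. For complex $u$ with $|u|,|1-u|\le1-\eta/2$,
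$$|1-\omega(u)|\le2(eC_2)^H(1-\eta/2)^{(C_2-1)H}\to0.$$
Consequently,
$$P_l(m)=F_l(Q\xi(m))\prod_j\omega(m_j)$$
is a polynomial of degree $O(s^2)$. For $m\in\Gamma_w$, we have $(Q\xi(m+z))_\perp=O(\|z\|)$. Properties (a)–(c) therefore give the three hypotheses of Lemma 3, and
$$\limsup_n\ \Upsilon_n(w)\,1\{\delta_s(L_w)\ge\delta\}\le\mathbb E[\sigma^2(m;S_m)\mid w].$$

Since $\Upsilon_n$ is bounded, the reverse Fatou lemma and Assumption 2 give $\limsup\mathbb E\Upsilon_n\le\sigma^2_{\rm eff}$ on letting $\delta\downarrow0$. Now apply (5), Lemma 2 and Theorem 1. ∎

### A.8 Proof of Theorem 4

The set $\Gamma$ is a connected analytic manifold, parametrized over a convex open set by
$$(m_{11},m_{10},m_{01},m_{00})=(f(a+b+c),f(a+c),f(a+b),f(a)).$$
A nonzero analytic function on $\Gamma$ is nonzero $G^*$-almost everywhere, so Theorem 2 applies. For $P\in I$, the gradient is normal to $\Gamma$ and hence proportional to $(\ell'(m_{11}),-\ell'(m_{10}),-\ell'(m_{01}),\ell'(m_{00}))$. Lemma 1 gives
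$$\operatorname{Cov}_m(D,U_P)=\frac{\partial_{11}P(m)}{\ell'(m_{11})}\sum_{z=0}^1\frac{v_{1z}\,\ell'(m_{1z})}{k_{1z}}.\tag{14}$$
We have $V_k<V_k^0$ exactly when (14) has nonzero expectation for some $P\in I_k$.

**The ideal is nonzero if and only if $f$ has an algebraic addition theorem.** Suppose $f$ has one. Near the origin, all four coordinates above are algebraic over the field $\mathbb R(f(a),f(b),f(c))$, which has transcendence degree three. They therefore satisfy a nontrivial polynomial relation. Analytic continuation extends it to $\Gamma$.

Conversely, let $F$ be a nonzero member of $I$ of least degree. It is not divisible by $m_{00}-1/2$, since the quotient would also lie in $I$. Thus $F(f(b+c),f(c),f(b),1/2)=0$ is an algebraic addition theorem.

**Part 1.** The polynomial $F$ involves $m_{11}$, because the other three coordinates range over an open set. By minimality, $\partial_{11}F\notin I$, so $\partial_{11}F\ne0$ almost everywhere. For $P=F\,\partial_{11}F$, we have $\partial_{11}P=(\partial_{11}F)^2$ on $\Gamma$. Hence (14) is positive almost everywhere, and there is a gain as soon as $P\in I_k$.

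Also $S_m^Z=S_m$ almost everywhere, so $V_k\to\sigma^2_{\rm eff}$. Since $V_k(0)\le V_k(\lambda)\le V_k$, Lemma 2 and Theorem 1 give the remaining assertion.

**Part 2.** If $I=\{0\}$, then $V_k=V_k^0$. If instead $I\ne\{0\}$, fix $(m_{01},m_{00})$ near a point where $\partial_{11}F\ne0$. There $m_{11}$ is algebraic in $m_{10}$, and so is
$$\ell'(m_{10})=-\ell'(m_{00})\,\partial_{10}F/\partial_{00}F.$$
Thus $\ell'$ is algebraic on $(0,1)$, and at each endpoint it is asymptotic to a constant times a rational power. This excludes the probit, for which $\ell'(u)\sim1/(u\sqrt{2\log(1/u)})$ as $u\downarrow0$. It also excludes the complementary log-log link, for which $\ell'(u)=1/\{(1-u)|\log(1-u)|\}$.

**Part 3.** Put $g=1/\ell'$. Suppose $g(u)=g_0+g_1u+g_2u^2$, and let
$$\bar g(u,u')=g_0+g_1(u+u')/2+g_2uu'.$$
Along the flow $\dot u=g(u)$, $\dot u'=g(u')$, both $u-u'$ and $\bar g(u,u')$ solve the linear equation $\dot y=\{g_1+g_2(u+u')\}y$. On $\Gamma$, this flow carries $(m_{11},m_{10})$ to $(m_{01},m_{00})$, so it multiplies both quantities by the same $\kappa>0$. Therefore
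$$P=(m_{11}-m_{10})\,\bar g(m_{01},m_{00})-(m_{01}-m_{00})\,\bar g(m_{11},m_{10})$$
vanishes on $\Gamma$. It is affine in each variable, and $\partial_{11}P=\kappa\,g(m_{10})>0$ on $\Gamma$. By (14), there is a gain.

Conversely, suppose some nonzero $P\in I$ is affine in each of $m_{11}$ and $m_{10}$. It remains nonzero after fixing $(m_{01},m_{00})$ outside a nowhere dense set. Hence $u\mapsto f(\ell(u)+b)$ is a Möbius map for a dense set of small $b$. By continuity, it preserves the cross ratio of any four fixed distinct points for all small $b$. Differentiating at $b=0$ gives
$$\frac{g(u_1)-g(u_2)}{u_1-u_2}+\frac{g(u_3)-g(u_4)}{u_3-u_4}=\frac{g(u_1)-g(u_3)}{u_1-u_3}+\frac{g(u_2)-g(u_4)}{u_2-u_4}.$$
Multiplying by $(u_1-u_2)(u_1-u_3)$ shows that $g(u_1)$ is a polynomial of degree at most two in $u_1$. ∎
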